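# Contractibility and the Perturbation Property for Completely Continuous Constraint Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=C\cap G^{-1}(K)$, where $C$ is an infinite-dimensional closed convex subset of a Hilbert space, $K$ is a closed convex subset of a Banach space, and $G$ is a completely continuous $C^\infty$ mapping whose derivatives are bounded on bounded sets. Suppose that $S$ is nonempty and bounded and that the Robinson constraint qualification holds on $S$. We prove that a smooth diffeomorphism of the whole space carries $S$ onto a convex set if and only if $S$ is contractible. This is also the exact condition for the perturbation property of best approximation to hold at all points of $S$ in some smooth coordinates. It is fulfilled whenever the perturbation equation has exactly one feasible solution for a single approximated point. The set $C$ need not be smooth or polyhedral, or have interior points.

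**Key Words.** Best approximation, perturbation property, convexification, Robinson constraint qualification, contractibility.

## 1. Introduction

Let $C$ and $K$ be closed convex subsets of a real Hilbert space $X$ and a real Banach space $Y$, and let $G:X\to Y$ be continuously differentiable. The constrained approximation problem

$$\min\|x-y\|\quad\text{subject to}\quad y\in S:=C\cap G^{-1}(K)\tag{1.1}$$

grew out of shape-preserving interpolation [1], where the projection $\mathrm P_C$ is easy to compute and the difficulty lies in the constraint $G(y)\in K$. One would like to trade that constraint for a perturbation of $x$, by means of the perturbation property

$$x_0\in \mathrm P_S(x)\iff x_0=\mathrm P_C(x-G'(x_0)^*\lambda)\ \text{ for some }\lambda\in\mathcal N_K(G(x_0)).\tag{1.2}$$

For finitely many linear constraints, Deutsch, Li and Ward [2, 3] identified (1.2) with the strong conical hull intersection property. Nonconvex systems were treated by Li and Ng [4], by He and Ng [5], and later by Mohebi [6]. The method of [4, 5] is to "convexify" $S$ at $x_0$ by enclosing it in the feasible set of a linearized system. Under the Robinson constraint qualification (RCQ), [5, Theorem 3.3] shows that (1.2) holds for all $x$ exactly when $S-x_0$ lies in the contingent cone of $S$ at $x_0$.

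Such a condition is imposed at $x_0$, which is the unknown of the problem. If it is imposed at every feasible point, then $S$ must be convex (Proposition 2.1). This suggests asking which feasible sets owe their nonconvexity only to the choice of coordinates. Given a diffeomorphism $\Phi$ of $X$, we measure distances by $\|\Phi(x)-\Phi(y)\|$. The *perturbation property in the coordinates $\Phi$* is

$$\begin{aligned}\Phi(x_0)\in \mathrm P_{\Phi(S)}(\Phi(x))\iff{}& x_0=\mathrm P_C\big(x_0+\Phi'(x_0)^*(\Phi(x)-\Phi(x_0))-G'(x_0)^*\lambda\big)\\ &\text{for some }\lambda\in\mathcal N_K(G(x_0)).\end{aligned}\tag{1.3}$$

It retains the original projection $\mathrm P_C$, and it reduces to (1.2) when $\Phi$ is the identity.

We answer this question under the following assumptions.

- **(A1)** $G$ is $C^\infty$, and each of its derivatives is bounded on bounded sets. Moreover, $G$ is completely continuous, that is, weak-to-norm continuous on bounded sets.
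- **(A2)** $S$ is nonempty and bounded, and (RCQ) holds at each point of $S$.
- **(A3)** $C$ is not contained in a finite-dimensional subspace.

For example, (A1) holds if $G=g\circ A$ with $A$ a compact linear operator and $g$ of class $C^\infty$.

Under (A1)–(A3), we show that some smooth diffeomorphism of $X$ makes $S$ convex, and makes (1.3) valid everywhere, if and only if $S$ is contractible (Theorem 3.1). This is the case whenever, for one $x$, the equation in (1.2) has exactly one solution $x_0\in S$ (Theorem 3.2). The equivalence fails if complete continuity, boundedness of $S$, (RCQ) or (A3) is dropped (Example 4.2). These results concern the feasible set: we do not assert that the original objective $\|x-y\|$ becomes convex.

Earlier results on the shape of feasible sets are local or topological, or need special structure. In finite dimensions, Robinson [7] obtained a local diffeomorphism onto a convex set under nondegeneracy, which is stronger than (RCQ). Guddat, Jongen and Rückmann [8] studied topological structure and stability under the Mangasarian–Fromovitz condition. Lewis, Nicolae and Tian [9] showed that nearby points of a Euclidean feasible set satisfying (RCQ) are joined by almost straight feasible paths. Changes of variables that convexify monotone programs appear in [10].

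The closest global statements known to us come from topology. A contractible, infinite-dimensional, separable Hilbert manifold without boundary is diffeomorphic to Hilbert space [11, 12], and a compact contractible Hilbert cube manifold is homeomorphic to the cube [13]. Neither statement yields a smooth convexification of $S$. When $C$ is a box or the positive cone of $L^2$, the set $S$ has empty interior and is not a smooth manifold, even with corners.

Several ideas in the proof are borrowed. Our flow is a continuous version of Robinson's Newton method [14]. That a contractible manifold becomes a disc after thickening goes back to Mazur and Smale [15, 16]. Grüne, Sontag and Wirth [17] used the same circle of results to straighten asymptotically stable flows in $\mathbb R^n$. Here the straightening is arranged to be a finite-dimensional perturbation of the identity. This permits a single radial map to correct the curvature of all the constraints, however thin $C$ may be.

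Section 2 contains the preliminaries and constructs the flow. The main theorems are proved in Section 3. Section 4 gives finite-dimensional and local versions, followed by examples.

## 2. Notations, preliminaries and Slater fields

We write $B_Z$ for the closed unit ball of a normed space $Z$, $\operatorname{ri}$ for the interior relative to the affine hull, and $I$ for the identity. The contingent cone, the normal cone of convex analysis and the negative polar are denoted by $\mathcal T$, $\mathcal N$ and ${}^\ominus$. A polytope is the convex hull of a finite set, and its *direction space* is the subspace parallel to its affine hull. A mapping is of class $C_b^\infty$ if it is $C^\infty$ and it and each of its derivatives are bounded on bounded sets. Contractibility refers to the norm topology.

The linearization of $G$ at $x$ and the linearized feasible set at $a\in S$ are

$$G_x(p):=G(x)+G'(x)(p-x),\qquad \Gamma(a):=\{p\in C:G_a(p)\in K\}.$$

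We say that (RCQ) holds at $a$ if

$$0\in\operatorname{int}\,(G_a(C)-K).\tag{2.1}$$

By the Robinson–Ursescu theorem, $C$ may be replaced here by $C\cap(a+B_X)$. Condition (2.1) also implies

$$\mathcal T_S(a)^\ominus=\mathcal N_{\Gamma(a)}(a)=\mathcal N_C(a)+G'(a)^*\mathcal N_K(G(a)).\tag{2.2}$$

For these facts see [18, Chapters 2 and 3] and [5, Proposition 2.3].

The first proposition is a form of the classical fact that suns in Hilbert space are convex.

**Proposition 2.1.** Suppose that $S$ is nonempty and (RCQ) holds on $S$. Let $\Phi$ be a $C^1$ diffeomorphism of $X$ onto itself. Then (1.3) holds for all $x\in X$ and $x_0\in S$ if and only if $\Phi(S)$ is convex.

*Proof.* Put $\Sigma=\Phi(S)$, $z=\Phi(x)$ and $z_0=\Phi(x_0)$. Since $\mathcal T_\Sigma(z_0)=\Phi'(x_0)\mathcal T_S(x_0)$, formula (2.2) turns (1.3) into

$$z_0\in \mathrm P_\Sigma(z)\iff z-z_0\in\mathcal T_\Sigma(z_0)^\ominus .$$

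This holds if $\Sigma$ is convex.

Conversely, suppose that it holds, and let $z_0\in\mathrm P_\Sigma(z)$. Then $z_0\in \mathrm P_\Sigma(z_0+t(z-z_0))$ for all $t>0$. Letting $t\to\infty$ gives $\langle z-z_0,s-z_0\rangle\le0$ for all $s\in\Sigma$. Hence $\operatorname{dist}(z,\Sigma)=\operatorname{dist}(z,\overline{\operatorname{co}}\,\Sigma)$. The points $z$ that have a nearest point in the closed set $\Sigma$ are dense [19]. The two distance functions therefore coincide, and $\Sigma$ is convex. □

**Lemma 2.1.** Assume (A1) and (A2). Then $S$ is weakly compact, the mapping $(x,p)\mapsto G_x(p)$ is completely continuous, and

$$\text{the affine hull of }K\text{ is closed and of finite codimension, and }\operatorname{ri}K\ne\emptyset.\tag{2.3}$$

*Proof.* The first assertion is clear. As $t\to0$, the completely continuous mappings $(x,v)\mapsto t^{-1}(G(x+tv)-G(x))$ converge to $G'(x)v$ uniformly on bounded sets. This proves the second assertion and shows that each $G'(x)$ is compact.

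Fix $a\in S$, and put $K'=K-G(a)$ and $L=\operatorname{span}K'$. By (RCQ), $2\delta B_Y\subseteq G'(a)B_X-K'$ for some $\delta>0$. By compactness there is a polytope $\Pi$ with $2\delta B_Y\subseteq\Pi-K'+\delta B_Y$. Since $\Pi-K'$ is closed and convex, separation gives $\delta B_Y\subseteq\Pi-K'$. Thus $L$ has finite codimension.

The bounded set $\Pi\cap L$ lies in the span of finitely many points of $K'$. Let $c$ be a relative interior point of the convex hull of these points and $0$. Then $c-\varepsilon(\Pi\cap L)\subseteq K'$ for some $\varepsilon>0$. Every $y\in\delta B_L$ has the form $q-k$ with $q\in\Pi\cap L$ and $k\in K'$, so

$$c-\varepsilon y=(c-\varepsilon q)+\varepsilon k\in(1+\varepsilon)K'.$$

Hence $K'$ contains a ball of $L$. Being closed, it contains a ball of $\overline L$, and so $L=\overline L$. □

Whenever (2.3) holds, we subtract a constant from $G$ and $K$ so that $0\in K$, and we put $L=\operatorname{span}K$. We fix a continuous linear surjection $\pi:Y\to\mathbb R^m$ with kernel $L$, where $m=0$ is allowed, and set

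$$F:=\pi\circ G.$$

Thus $F=0$ expresses the equality constraints contained in the system.

**Definition 2.1.** A tuple $\mathbf p=(p_0,\dots,p_m)\in C^{m+1}$ is a *frame at* $x$ if the following two conditions hold.

(a) The points $\pi G_x(p_i)$ are the vertices of an $m$-simplex with $0$ in its interior.

(b) If $t_i(x)$ are the barycentric coordinates of $0$ in this simplex, then the point $w_{\mathbf p}(x):=\sum_i t_i(x)p_i$ satisfies $G_x(w_{\mathbf p}(x))\in\operatorname{ri}K$.

Condition (a) already forces $G_x(w_{\mathbf p}(x))\in L$. Therefore (a) and (b) together are an open condition on the vectors $G_x(p_0),\dots,G_x(p_m)$.

**Lemma 2.2.** Assume (2.3), and let (RCQ) hold at $a\in S$. Every open set $U$ that meets $\Gamma(a)$ contains all the points of some frame at $a$.

*Proof.* Let $k_0\in\operatorname{ri}K$. For small $\varepsilon>0$, (2.1) gives $p\in C$ and $k\in K$ with $\varepsilon(k_0-G(a))=G_a(p)-k$. The point $\bar p=(p+\varepsilon a)/(1+\varepsilon)$ lies in $C$, and

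$$G_a(\bar p)=(k+\varepsilon k_0)/(1+\varepsilon)\in\operatorname{ri}K.$$

Moving $\bar p$ along the segment toward a point of $U\cap\Gamma(a)$, we may also assume that $\bar p\in U$.

By (2.1) again, there are $q_0,\dots,q_m\in C$ such that the $\pi G_a(q_i)$ are the vertices of an $m$-simplex with barycenter $0$. For small $s>0$, the points $p_i=(1-s)\bar p+sq_i$ form the required frame. □

**Definition 2.2.** Let $Q\subseteq C$ be a polytope with direction space $E$. A mapping $w:X\to X$ of class $C_b^\infty$ is a *Slater field for* $Q$ if there is $\delta>0$ such that

$$w(x)+\delta B_E\subseteq Q,\qquad G_x(w(x))+\delta B_L\subseteq K.\tag{2.4}$$

The first inclusion is required for all $x$, and the second whenever $\operatorname{dist}(x,S)<\delta$.

For fixed $x$ and $\delta$, the conditions (2.4) are convex in $w(x)$, so local solutions can be glued. Let $\theta_1,\dots,\theta_l:X\to[0,1]$ be $C_b^\infty$ functions supported in the domains of mappings $w_1,\dots,w_l$, and let $w_*$ be defined on $X$. We shall use the convex combination

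$$w=\sum_{j}\Big(\theta_j\prod_{i<j}(1-\theta_i)\Big)w_j+\Big(\prod_j(1-\theta_j)\Big)w_*.\tag{2.5}$$

The weight of $w_*$ vanishes wherever some $\theta_j$ equals $1$.

**Proposition 2.2.** Assume (A1) and (A2). For each $a\in S$, let $O_a$ be a weak neighborhood of $a$ and let $U_a$ be an open set meeting $\Gamma(a)$. Then there are polytopes $Q\subseteq C$ and $Q_0\subseteq\operatorname{ri}Q$, and a Slater field $w$ for $Q$ with values in $Q_0$, having the following properties.

(a) For each $x\in S$, $F'(x)$ maps the direction space of $Q_0$ onto $\mathbb R^m$.

(b) If (A3) holds, then $\dim Q\ge\dim Q_0+6$.

(c) There is a finite set $A\subseteq S$ such that $w(x)\in\operatorname{co}\bigcup\{U_a:a\in A,\ x\in O_a\}$ for all $x\in S$.

*Proof.* Fix $r$ with $S\subseteq rB_X$. For each $a\in S$ choose a frame $\mathbf p^a$ at $a$ with points in $U_a$. By Lemma 2.1 and the openness noted above, there are a finite-rank orthogonal projection $T_a$ and $\delta_a\in(0,1)$ with the following properties. The set

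$$D_a=\{x:\|x\|<r+3,\ \|T_a(x-a)\|<4\delta_a\}$$

lies in $O_a$. Every $\mathbf p\in C^{m+1}$ sufficiently close to $\mathbf p^a$ is a frame at all points of $D_a$. For such $\mathbf p$, each derivative of $w_{\mathbf p}$ is bounded on $D_a$, and $G_x(w_{\mathbf p}(x))+\delta_aB_L\subseteq K$ there.

Multiplying smooth functions of $\|x\|^2$ and $\|T_a(x-a)\|^2$, we obtain a $C_b^\infty$ cutoff $\theta_a$ that is supported in $D_a$ and equals $1$ where $\|x\|\le r+1$ and $\|T_a(x-a)\|\le2\delta_a$. By weak compactness, finitely many of the sets $\{\|T_a(x-a)\|<\delta_a\}$, say those with $a\in A$, cover $S$. At every point within distance $\min_A\delta_a$ of $S$, one of the corresponding cutoffs equals $1$.

Let $Q_1$ be the convex hull of all points of the frames $\mathbf p^a$, $a\in A$. Choose a polytope $Q$ with $Q_1\subseteq Q\subseteq C$, and with $\dim Q\ge\dim Q_1+6$ if (A3) holds. Let $q\in\operatorname{ri}Q$. For small $\varepsilon>0$, the homothety $p\mapsto(1-\varepsilon)p+\varepsilon q$ maps $Q_1$ onto a polytope $Q_0\subseteq\operatorname{ri}Q$ of the same dimension. It maps each $\mathbf p^a$, $a\in A$, to a tuple in $U_a$ that still has the properties listed above.

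Glue the mappings $w_{\mathbf p}$ of these new tuples by (2.5), taking for $w_*$ a constant in $Q_0$. The result is a Slater field satisfying (b) and (c). Property (a) holds because, for a frame at $x$, the vectors $F'(x)(p_i-p_0)$ span $\mathbb R^m$. □

**Proposition 2.3.** Assume (A1) and (A2), and let $w$ be a Slater field for $Q$. The vector field $V=w-I$ generates a flow $(\phi_t)_{t\in\mathbb R}$ of $C_b^\infty$ diffeomorphisms of $X$, and the following assertions hold.

(a) For $t>0$, $\phi_t(S)\subseteq S$ and

$$\phi_t(S\cap Q)\subseteq M:=\{x\in\operatorname{ri}Q:G(x)\in\operatorname{ri}K\}.$$

(b) Every open set containing $S\cap Q$ contains $\phi_t(S)$ for all large $t$. In particular, $S\cap Q\neq\emptyset$.

*Proof.* Since $w$ is bounded, trajectories from a bounded set remain bounded on bounded time intervals. The assertion about the flow follows from the standard existence theory and Gronwall's inequality. Since $G'(x)V(x)=G_x(w(x))-G(x)$, the trajectory $x_t=\phi_t(x)$ satisfies

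$$x_t=e^{-t}x+\int_0^te^{s-t}w(x_s)\,ds,\qquad G(x_t)=e^{-t}G(x)+\int_0^te^{s-t}G_{x_s}(w(x_s))\,ds.\tag{2.6}$$

For $t\ge0$, both right-hand sides are averages with total weight $1$. By (2.4), a trajectory starting in $S$ stays in $S$ as long as it stays within distance $\delta$ of $S$. It therefore never leaves $S$. The margins in (2.4) give the second inclusion in (a).

By (2.6), $\operatorname{dist}(x_t,Q)\le e^{-t}\operatorname{dist}(x,Q)$. Hence, if $x_n\in S$ and $t_n\to\infty$, a subsequence of $\phi_{t_n}(x_n)$ converges to a point of $S\cap Q$. This proves (b). □

## 3. Convexification and the perturbation property

We begin with the step that produces convexity. A *radial diffeomorphism* is a mapping $J(y)=j(\|y\|^2)y$, where $j$ is smooth, positive and nondecreasing on $[0,\infty)$. Such a mapping is a bijection of $X$ with invertible derivative, and hence is a $C^\infty$ diffeomorphism.

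**Proposition 3.1.** Assume (2.3). Let $\Psi$ be a $C^2$ diffeomorphism of an open set $\Omega\subseteq X$ onto a bounded open set $\Omega'\subseteq X$, with inverse $\Lambda$, and let $G$ be $C^2$ on $\Omega$. Suppose that the following conditions hold for some closed subspace $E$ and some $\delta>0$.

(a) $\Lambda''$ takes its values in $E$, and $\Lambda''$ and $(G\circ\Lambda)''$ are bounded on $\Omega'$.

(b) $F\circ\Lambda$ is the restriction of a continuous linear mapping.

(c) For each $z\in\Omega'$, the point $p(z)=\Lambda(z)-\Lambda'(z)z$ satisfies

$$p(z)+\delta B_E\subseteq C,\qquad G_{\Lambda(z)}(p(z))+\delta B_L\subseteq K.$$

Then there is a radial diffeomorphism $J$ such that $J^{-1}\Psi(S\cap\Omega)$ meets every open ball contained in $J^{-1}(\Omega')$ in a convex set.

*Proof.* Let $X_0$ be the kernel of the linear mapping in (b). Then $G\circ\Lambda$ maps $\Omega'\cap X_0$ into $L$. Write $C$ as an intersection of closed half-spaces $\{\xi\le\alpha\}$ of $X$, and $K$ as an intersection of closed half-spaces $\{\mu\le\alpha\}$ of $L$. The set $\Psi(S\cap\Omega)$ is the subset of $\Omega'\cap X_0$ on which all the functions

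$$\psi=\xi\circ\Lambda-\alpha,\qquad\psi=\mu\circ G\circ\Lambda-\alpha$$

are nonpositive. For such a function put $\kappa(z)=\psi'(z)z-\psi(z)$.

Let $c_0>0$ bound the second derivatives in (a). For a function of the first kind, (a) and (c) give

$$\kappa(z)=\alpha-\xi(p(z))\ge\delta\|\xi|_E\|,\qquad\|\psi''(z)\|\le c_0\|\xi|_E\|.$$

For a function of the second kind, they give

$$\kappa(z)=\alpha-\mu\big(G_{\Lambda(z)}(p(z))\big)\ge\delta\|\mu\|,\qquad\|\psi''(z)\|\le c_0\|\mu\|.$$

Thus $\kappa\ge0$, and with the single constant $c=c_0/\delta$ we have

$$|\psi''(z)(v,v)|\le c\,\kappa(z)\|v\|^2\qquad(z\in\Omega'\cap X_0,\ v\in X_0).\tag{3.1}$$

Choose $r$ with $\Omega'\subseteq rB_X$, and put

$$\nu=2+2cr^2,\qquad\gamma=\nu c,\qquad\rho(y)=(1-\gamma\|y\|^2)^{1/\nu}.$$

The mapping $y\mapsto y/\rho(y)$ takes the ball $\{\gamma\|y\|^2<1\}$ onto $X$. We may therefore choose a radial diffeomorphism $J$ with $J(y)=y/\rho(y)$ whenever $\|J(y)\|\le r$.

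On $J^{-1}(\Omega')\cap X_0$, consider $\tilde\psi(y)=\rho(y)\psi(y/\rho(y))$, which has the same sign as $\psi\circ J$. Fix $v\in X_0$, and write $z=J(y)$ and $s=\rho'(y)v$. Differentiation gives $\tilde\psi'(y)v=\psi'(z)v-s\kappa(z)$ and

$$\rho\,\tilde\psi''(y)(v,v)=\psi''(z)(v-sz,v-sz)-\kappa(z)\,\rho\,\rho''(y)(v,v).\tag{3.2}$$

Differentiating $\rho^\nu=1-\gamma\|y\|^2$ twice, and using $\rho\le1$, we find

$$-\rho\,\rho''(y)(v,v)=(\nu-1)s^2+\frac{2\gamma}{\nu}\rho^{2-\nu}\|v\|^2\ge2cr^2s^2+2c\|v\|^2\ge c\|v-sz\|^2.$$

By (3.1) and (3.2), $\tilde\psi''(y)(v,v)\ge0$. So if $B$ is an open ball contained in $J^{-1}(\Omega')$, every $\tilde\psi$ is convex on $B\cap X_0$. The conclusion follows. □

We next extract a finite-dimensional model of $S$. In the following two propositions we assume (A1) and (A2). We fix $Q$, $Q_0$ and a Slater field $w_0$ as in Proposition 2.2, and suppose that

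$$d:=\dim Q-\dim Q_0\ge6.\tag{3.3}$$

Let $E$ and $E_0$ be the direction spaces of $Q$ and $Q_0$, and let $\phi_t^0$ be the flow of $V_0=w_0-I$.

The set $M$ of Proposition 2.3 is open in $S\cap Q$, and also in the zero set of $F$ on the affine hull of $Q$. By Proposition 2.2(a), it is a smooth manifold of dimension $n=\dim E-m\ge d$, with tangent spaces $E\cap\ker F'(x)$. If $x\in M$ and $w(x)$ satisfies (2.4), then $w(x)-x$ is tangent to $M$.

We shall use the following consequence of Smale's $h$-cobordism theorem [16, Section 9, Proposition A]: *a compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed Euclidean ball.*

**Proposition 3.2.** There is a compact smooth $n$-manifold with boundary $W\subseteq M$ having the following properties.

(a) $V_0$ points strictly into $W$ along $\partial W$, and $\phi_1^0(S\cap Q)\subseteq W$.

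(b) There is a continuous mapping $\sigma:S\to W$ whose restriction to $W$ is homotopic to the identity of $W$.

(c) If $W$ is contractible, then it is diffeomorphic to the closed unit ball of $\mathbb R^n$.

*Proof.* Translate so that $0\in Q_0$. The flow then preserves $E$ and $E_0$. The set $Z=\phi^0_1(S\cap Q)$ is a nonempty compact subset of $M$, and it is forward invariant. Take a smooth function $\chi\ge0$ on $E$ whose zero set is $Z$, and define

$$\beta(x)=\int_0^1\chi(\phi^0_t(x))\,dt\qquad(x\in E).$$

Then $\beta$ vanishes exactly on $Z$. For $x\in S\cap Q$ we have

$$\beta'(x)V_0(x)=\chi(\phi_1^0(x))-\chi(x)=-\chi(x).$$

Choose $\varepsilon>0$ such that $\beta>\varepsilon$ on the compact set $(S\cap Q)\setminus M$, and put $W=\{x\in S\cap Q:\beta(x)\le\varepsilon\}$. This is a compact subset of $M$, and $\beta'V_0<0$ at its points with $\beta=\varepsilon$. Hence $W$ is a manifold with boundary, and (a) holds.

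To prove (b), compose the orthogonal projection onto $E$ with a tubular retraction onto $M$. This gives a continuous retraction $\varrho$ of an open neighborhood $U$ of $M$ in $X$ onto $M$. The open set $\phi^0_{-1}(U)$ contains $S\cap Q$. By Proposition 2.3(b), $\phi_t^0(S)\subseteq U$ for some $t>0$. Put $\sigma=\phi^0_1\circ\varrho\circ\phi^0_t$. On $W$ we have $\sigma=\phi^0_{t+1}$, so the flow provides the homotopy.

For (c), it suffices to show that $\partial W$ is simply connected. By Proposition 2.2(a), $M\cap E_0$ is a closed submanifold of $M$ of codimension $d$. It is transversal to $\partial W$, because $V_0$ is tangent to it and transversal to $\partial W$. Since $d\ge3$, general position shows that removing $E_0$ changes neither the number of components nor the fundamental groups of $W$ and of $\partial W$.

Since $w_0$ takes its values in $E_0$,

$$\operatorname{dist}(\phi^0_t(x),E_0)=e^{-t}\operatorname{dist}(x,E_0)\qquad(t\in\mathbb R).$$

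The backward trajectory of any point of $W\setminus E_0$ must therefore leave the bounded set $W$, and it does so through $\partial W\setminus E_0$. Together with (a), this shows that $(x,t)\mapsto\phi^0_t(x)$ is a diffeomorphism of $(\partial W\setminus E_0)\times[0,\infty)$ onto $W\setminus E_0$.

If $W$ is contractible, it follows in turn that $W\setminus E_0$, $\partial W\setminus E_0$ and $\partial W$ are nonempty, connected and simply connected. □

**Proposition 3.3.** If $W$ is contractible, then there are a radial diffeomorphism $J$ and a $C^\infty$ diffeomorphism $\Psi$ of $X$ such that $\Psi-I$ has finite-dimensional range and $J^{-1}\Psi(S)$ is closed, bounded and convex.

*Proof.* Identify $W$ with the unit ball of $\mathbb R^n$, and let $f:W\to[0,1]$ correspond to the squared norm. Translate $X$ so that the minimum point of $f$ is $0$. Then $0\in M$ and $Q\subseteq E$. We write $Vf$ for the derivative of $f$ along a tangent field $V$. By Proposition 3.2(a), the compact set

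$$D=\{x\in W:V_0f(x)\ge0\}$$

lies in $W\setminus\partial W$. It contains $0$. We shall alter $w_0$ near $D$.

*Step 1: a field near the origin.* Let $R:\mathbb R^m\to E$ be a linear right inverse of $F'(0)$. Let $\eta$ be a $C_b^\infty$ function with bounded support that equals $1$ near $0$, and put

$$\Theta(x)=x+\eta(x/\varepsilon)\,R\big(F(x)-F'(0)x\big).$$

For small $\varepsilon$ we have $\|\Theta'-I\|\le\frac12$ everywhere. Then $\Theta$ is a diffeomorphism of $X$, both $\Theta$ and $\Theta^{-1}$ are $C_b^\infty$, and $F=F'(0)\circ\Theta$ near $0$. Define

$$V_1(x)=-\Theta'(x)^{-1}\Theta(x),\qquad w_1=I+V_1.$$

Since $\Theta-I$ takes its values in $E$, so does $w_1$. Moreover, $w_1(x)=O(\|x\|^2)$. Near $0$ we have $F'V_1=-F$, which says that $G_x(w_1(x))\in L$. Because $0\in\operatorname{ri}Q$ and $G(0)\in\operatorname{ri}K$, the mapping $w_1$ satisfies both inclusions (2.4), for some $\delta>0$, on a ball about $0$.

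The restriction of $V_1$ to $M$ vanishes at $0$ and has derivative $-I$ there. Since the minimum of $f$ is nondegenerate, we can shrink the ball so that $V_1f<0$ at all its points in $W\setminus\{0\}$.

*Step 2: a Slater field that attracts $S$ to the origin.* Let $a\in D\setminus\{0\}$. Choose a vector $v$ tangent to $M$ at $a$ with $f'(a)v<0$, so small that $a+v\in\operatorname{ri}Q$ and $G_a(a+v)\in\operatorname{ri}K$. For $x$ near $a$, let $R(x):\mathbb R^m\to E$ be the least-norm right inverse of $F'(x)|_E$, and put

$$w^a(x)=a+v-R(x)\,\pi G_x(a+v).$$

Then $w^a(a)=a+v$ and $G_x(w^a(x))\in L$. On a small ball about $a$, the mapping $w^a$ therefore has bounded derivatives and satisfies (2.4) for some $\delta>0$. Also $(w^a-I)f<0$ at the points of $W$ in that ball.

Take all these balls, including that of Step 1, so small that they meet $S\cap Q$ only in $W\setminus\partial W$. Choose finitely many cutoffs supported in them, such that at each point of $D$ one of the cutoffs equals $1$. Let the first cutoff belong to $w_1$ and equal $1$ near $0$.

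Formula (2.5), with $w_*=w_0$, now defines a Slater field $w$ for $Q$. Let $\delta$ be its constant, and let $\phi_t$ be the flow of $V=w-I$. By construction,

$$V=V_0\ \text{ on }(S\cap Q)\setminus(W\setminus\partial W),\qquad Vf<0\ \text{ on }W\setminus\{0\},\qquad V=V_1\ \text{ near }0.$$

By Proposition 3.2(a), every trajectory starting in $S\cap Q$ enters $W$ and stays there. It then tends to $0$, since $f$ is a strict Lyapunov function on the compact set $W$.

Let $U_0$ be the preimage under $\Theta$ of an open ball about $0$, so small that $V=V_1$ and $F=F'(0)\circ\Theta$ on $U_0$. On $U_0$ we have $\Theta\circ\phi_t=e^{-t}\Theta$ for $t\ge0$. The open sets $\phi_{-t}(U_0)$ thus increase with $t$. They cover the compact set $S\cap Q$, so one of them contains it. By Proposition 2.3(b), there is $\tau>0$ with $\phi_\tau(S)\subseteq U_0$.

*Step 3: the coordinates.* Put

$$\Psi=e^\tau\,\Theta\circ\phi_\tau,\qquad\Omega=\{x:\phi_\tau(x)\in U_0\ \text{ and }\operatorname{dist}(\phi_t(x),S)<\delta\text{ for }0\le t\le\tau\}.$$

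The set $\Omega$ is a bounded open neighborhood of $S$. Both $\Psi$ and $\Lambda=\Psi^{-1}$ are $C_b^\infty$ on $X$. By (2.6), $e^\tau\phi_\tau-I$ takes its values in $E$. Hence so do $\Psi-I$ and $\Lambda-I$. This gives condition (a) of Proposition 3.1.

For $x\in\Omega$, applying $\pi$ to the second formula in (2.6) yields $F(\phi_\tau(x))=e^{-\tau}F(x)$. Therefore $F(x)=F'(0)\Psi(x)$, which is condition (b).

Finally, $\phi_\tau'(x)V(x)=V(\phi_\tau(x))$ and $\Theta'V_1=-\Theta$, so that

$$\Psi'(x)V(x)=-\Psi(x)\qquad(x\in\Omega).\tag{3.4}$$

For $z=\Psi(x)$ this gives $\Lambda(z)-\Lambda'(z)z=x+V(x)=w(x)$. Condition (c) now follows from (2.4).

Let $J$ be given by Proposition 3.1, and put $\Sigma=J^{-1}\Psi(S)$. This set is closed and bounded, and each of its points has a neighborhood that meets it in a convex set. By (3.4), $\Psi(\phi_t(x))=e^{-t}\Psi(x)$ for $x\in S$ and $t\ge0$. So $\Psi(S)$, and with it $\Sigma$, is star-shaped about $0$.

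The intersection of $\Sigma$ with any plane through $0$ is consequently closed, connected and locally convex. By the Tietze–Nakajima theorem [20], such a subset of the plane is convex. Hence $\Sigma$ is convex. □

We can now state the main result.

**Theorem 3.1.** Assume (A1)–(A3). Then the following statements are equivalent.

(i) $S$ is contractible.

(ii) There is a $C^\infty$ diffeomorphism $\Phi$ of $X$ onto itself such that $\Phi(S)$ is convex.

(iii) There is a $C^\infty$ diffeomorphism $\Phi$ of $X$ onto itself such that the perturbation property (1.3) holds for all $x\in X$ and all $x_0\in S$.

When they hold, one can take $\Phi=J^{-1}\circ\Psi$ in both (ii) and (iii), where $J$ is radial and $\Psi-I$ has finite-dimensional range, with $\Phi(S)$ closed and bounded.

*Proof.* Proposition 2.1 shows that (ii) and (iii) are equivalent, with the same $\Phi$. Clearly (ii) implies (i).

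Assume (i). By (A3) and Proposition 2.2, we can arrange (3.3). The mapping $\sigma:S\to W$ of Proposition 3.2 is null-homotopic, because its domain is contractible. Its restriction to $W$ is homotopic to the identity, so $W$ is contractible. Proposition 3.3 gives (ii) and the last assertion. □

The next theorem gives a sufficient condition in the original norm. It applies in particular if (1.2) holds for one point $x\in S$ and all $x_0\in S$.

**Theorem 3.2.** Assume (A1)–(A3). Suppose that, for some $x\in X$, exactly one point $x_0\in S$ satisfies

$$x_0=\mathrm P_C(x-G'(x_0)^*\lambda)\quad\text{for some }\lambda\in\mathcal N_K(G(x_0)).\tag{3.5}$$

Then (i)–(iii) of Theorem 3.1 hold.

*Proof.* Put $h(y)=\frac12\|y-x\|^2$. By weak compactness, $h$ attains its minimum on $S$. By (2.2), every minimizer satisfies (3.5), so $x_0$ is the only one. Every minimizing sequence converges weakly to $x_0$. It also converges in norm, since its distances to $x$ converge to $\|x_0-x\|$. Thus the sets

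$$S_\varepsilon=\{y\in S:h(y)\le h(x_0)+2\varepsilon\}$$

shrink to $x_0$ in norm as $\varepsilon\downarrow0$.

Fix $\varepsilon>0$. If $a\in S\setminus\{x_0\}$, then (2.2) shows that $a$ does not minimize $h$ on $\Gamma(a)$. Choose $\eta_a>0$ such that $U_a=\{h<h(a)-2\eta_a\}$ meets $\Gamma(a)$, and let $O_a$ be the weakly open set $\{h>h(a)-\eta_a\}$. For $a=x_0$, take $\eta_a=\varepsilon$, $U_a=\{h<h(x_0)+\varepsilon\}$ and $O_a=X$.

Let $w$ and $A$ be given by Proposition 2.2, and put $\eta=\min_A\eta_a$. By part (c) of that proposition and the convexity of $h$,

$$h'(y)(w(y)-y)\le h(w(y))-h(y)\le-\eta\qquad(y\in S\setminus S_\varepsilon).$$

Since $h$ is bounded on $S$, the flow of $w-I$ deforms $S$, within itself and in finite time, into $S_\varepsilon$.

Now take $W$ and $\sigma$ from Proposition 3.2. They do not depend on $\varepsilon$. For small $\varepsilon$, the set $\sigma(S_\varepsilon)$ lies in a contractible neighborhood of $\sigma(x_0)$ in $W$. Hence $\sigma$ is null-homotopic and $W$ is contractible. Proposition 3.3 and Theorem 3.1 complete the proof. □

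## 4. Applications and examples

In finite dimensions, six idle variables can take the place of (A3).

**Corollary 4.1.** Let $X=\mathbb R^N$, let $G$ be $C^\infty$, and assume (A2). Then $S$ is contractible if and only if a $C^\infty$ diffeomorphism of $\mathbb R^{N+6}$ carries $S\times[0,1]^6$ onto a convex set.

*Proof.* The system formed by $C\times[0,1]^6$ and the mapping $(x,u)\mapsto G(x)$ satisfies (A1) and (A2). In the proof of Proposition 2.2, with $U_a=O_a=\mathbb R^{N+6}$, all frames can be chosen in $C\times\{0\}$. So (3.3) can be arranged. The proof of Theorem 3.1 used (A3) for no other purpose. □

For the local problem, complete continuity, boundedness and (A3) are unnecessary.

**Theorem 4.1.** Suppose that $K$ satisfies (2.3), as it does whenever $\dim Y<\infty$. Let $G$ be $C^k$ near $x_0\in S$, where $2\le k\le\infty$, and let (RCQ) hold at $x_0$. Then there is a $C^k$ diffeomorphism $\Phi$ of an open neighborhood $U$ of $x_0$ onto an open ball such that $\Phi(S\cap U)$ is convex.

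*Proof.* Assume that $x_0=0$. Take a frame $\mathbf p$ at $0$, and put $\bar p=w_{\mathbf p}(0)$ and $E=\operatorname{span}\{p_i-p_0\}$. Then $F'(0)\bar p=0$, and $C$ contains a neighborhood of $\bar p$ in $\bar p+E$. Let $R:\mathbb R^m\to E$ be a linear right inverse of $F'(0)$, and define

$$\Psi(x)=x+R\big(F(x)-F'(0)x\big)-\bar p.$$

This is a $C^k$ diffeomorphism near $0$, with $\Psi'(0)=I$ and $F=F'(0)\circ\Psi$. Its inverse satisfies $\Lambda(z)-z\in\bar p+E$. So conditions (a) and (b) of Proposition 3.1 hold on a small neighborhood of $-\bar p$.

The point $p(z)=\Lambda(z)-\Lambda'(z)z$ lies in $\bar p+E$, and $p(-\bar p)=\bar p$. Since $F\circ\Lambda$ is linear, $G_{\Lambda(z)}(p(z))\in L$. By continuity, condition (c) also holds near $-\bar p$. Take $\Phi=J^{-1}\circ\Psi$, restricted to the preimage of a small ball about $\Phi(0)$. □

**Example 4.1.** Let $X=L^2[0,1]$ and $C=\{x:0\le x\le1\}$, and let $A:X\to\mathbb R^N$ be a continuous linear surjection. In shape-preserving interpolation, $Ax$ consists of the moments of $x$ against B-splines. Suppose that these data are required to lie in a nonempty compact set $D=\{g\le0\}\subseteq\operatorname{int}A(C)$, where $g$ is smooth and has $0$ as a regular value.

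With $G=g\circ A$ and $K=(-\infty,0]$, assumptions (A1)–(A3) hold. The mapping $A:S\to D$ has convex fibers. It also has a continuous section, obtained by gluing local affine sections, so it is a homotopy equivalence. Thus a diffeomorphism of $X$ makes $S$ convex exactly when $D$ is contractible.

For $N=4$, one may take for $D$ a small copy of Mazur's manifold [15], which is compact and contractible and has a boundary that is not simply connected. Then $D$ is not even homeomorphic to a convex set, although $S$ is diffeomorphic to one.

**Example 4.2.** In each of the following systems, $S$ is contractible and only the named hypothesis of Theorem 3.1 fails, yet no diffeomorphism of $X$ makes $S$ convex. In (b) and (c) we use the fact that the complement of a closed convex set is a union of open half-spaces, and so has at most two components.

(a) *Assumption (A3).* Take $C=X=\mathbb R^4$, and let $S=\{g\le0\}$ be Mazur's manifold.

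(b) *Boundedness of $S$.* Take $C=X=\ell_2$, $G(x)=x_1^3-3x_1x_2^2$ and $K=(-\infty,1]$. The set $S$ is star-shaped, and its complement has three components.

(c) *Complete continuity.* In $X=\ell_2$, take $C=4B_X$, $G(x)=(\|x-e\|^2,\|x+e\|^2)$ with $\|e\|=2$, and $K=[1,\infty)^2$. An infinite-dimensional ball retracts onto its sphere [21], so $S$ is a retract of $C$. The complement of $S$ again has three components.

(d) *(RCQ).* In $X=\ell_2$, take $C=B_X$, $G(x)=x_1x_2$ and $K=\{0\}$. The set $S$ is star-shaped, but $\mathcal T_S(0)$ is not convex. A diffeomorphism preserves this defect.
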